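# Learning Permutations without Projections: A Direct Proof of the PermELearn Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the loss bound for PermELearn, the algorithm of Helmbold and Warmuth for learning permutations on-line. The algorithm multiplies a doubly stochastic matrix by exponential factors and then rescales its rows and columns. The scaling factors have no closed form, and earlier proofs get around this by identifying the new matrix as the solution of a convex program. We bound the factors directly: the sum of their logarithms can be computed with the new matrix as weights, and the factors then cancel. The proof is one five-line calculation, summed over the trials. It gives the original theorem with the same constants and uses no projections, Lagrange multipliers, optimality conditions or duality.

**Keywords:** permutations, on-line learning, exponential weights, Sinkhorn balancing, regret bounds

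## 1. Introduction

Assignments often have to be made before their costs are known. For example, a dispatcher sends $n$ drivers to $n$ districts each morning, and learns only in the evening what each pairing would have cost. Over many days the dispatcher would like to do almost as well as the best fixed assignment, whatever the costs turn out to be.

Helmbold and Warmuth (2009) solve this problem with an algorithm called PermELearn. It keeps one weight per pairing, shrinks each weight exponentially in that pairing's loss, and rescales until all rows and columns of the weight matrix sum to one. Their main result (their Theorem 4, restated as Theorem 2 below) compares the algorithm with any doubly stochastic matrix. With uniform initial weights and learning rate $\eta$, it bounds the total expected loss by

$$\frac{n\ln n+\eta\,\mathcal L_{\rm best}}{1-e^{-\eta}}, \tag{1}$$

where $\mathcal L_{\rm best}$ is the total loss of the best permutation.

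The difficulty lies in the row factors $r_i$ and column factors $c_j$ of the rescaling. A direct analysis needs a lower bound on $\sum_i\ln r_i+\sum_j\ln c_j$, and there is no formula for these numbers. Helmbold and Warmuth abandon this route in their Section 5.1, "A Dead End", and give two other proofs, one by Bregman projections and one by duality. The projection method was extended to other combinatorial classes by Koolen et al. (2010) and placed in the framework of mirror descent by Audibert et al. (2014); see Orabona (2019) for a textbook account of that framework. All of these analyses treat the updated weights as the solution of an optimization problem. Ballu and Berthet (2023) study a different algorithm that normalizes only once per trial, and their bounds grow with the number of trials rather than with $\mathcal L_{\rm best}$.

We show that the direct route can be completed. The sum to be bounded equals $\sum_{i,j}V_{i,j}\ln(r_ic_j)$ for *every* doubly stochastic $V$. We take $V$ to be the updated weight matrix, whose entry $(i,j)$ contains the factor $r_ic_j$. The inequality $\ln x\ge 1-1/x$ then cancels this factor, leaving only known quantities.

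This choice of weights is known in matrix scaling. It underlies the arithmetic-geometric mean argument in Propositions 2.4 and 2.10 of Bochi et al. (2016), which concern an extremal property of scalings going back to Marshall and Olkin (1968). Altschuler et al. (2017, Appendix A.1) make a similar calculation for a single normalization step. The use of relative entropy to measure progress follows Kivinen and Warmuth (1997), and the per-trial inequality we prove is that of Helmbold and Warmuth. Our contribution is the observation that this choice of weights proves their inequality outright. We are not aware of an earlier proof of the loss bound along these lines.

Section 2 fixes notation, and Section 3 recalls the protocol and the algorithm. The whole proof is in Section 4.1. The rest of Section 4 compares it with earlier proofs and records a refinement, and Section 5 concludes.

## 2. Notation

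Matrices are $n\times n$, and $A\bullet B=\sum_{i,j}A_{i,j}B_{i,j}$. A matrix is *doubly stochastic* if it is non-negative and all of its row and column sums are one. Its entries then total $n$. We identify a permutation with its $0/1$ matrix, which is doubly stochastic.

The relative entropy between doubly stochastic matrices is

$$\Delta(U,W)=\sum_{i,j:\,U_{i,j}>0}U_{i,j}\ln\frac{U_{i,j}}{W_{i,j}}.$$

It is finite exactly when $W$ is positive wherever $U$ is. The definition of Helmbold and Warmuth has the further term $\sum_{i,j}(W_{i,j}-U_{i,j})$, which is zero for doubly stochastic matrices.

We use two scalar inequalities:

$$\ln x\ \ge\ 1-1/x\qquad\text{for }x>0, \tag{2}$$

$$1-e^{-\eta x}\ \ge\ (1-e^{-\eta})\,x\qquad\text{for }0\le x\le 1. \tag{3}$$

The first is $\ln y\le y-1$ at $y=1/x$. In the second, the left side is concave in $x$, the right side is linear, and they agree at $0$ and $1$.

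## 3. On-line Protocol and the PermELearn Algorithm

In each trial the learner draws a permutation $\widehat\Pi$ while nature picks a loss matrix $L\in[0,1]^{n\times n}$. The learner then sees $L$ and pays $\widehat\Pi\bullet L$.

PermELearn has a learning rate $\eta>0$ and enters the trial with a doubly stochastic weight matrix $W$. It takes two steps.

1. It draws $\widehat\Pi$ from a distribution with mean $W$, which exists by Birkhoff's Theorem. Its expected loss is therefore $W\bullet L$.

2. It replaces $W$ by the doubly stochastic matrix

$$\widetilde W_{i,j}=r_i\,c_j\,W_{i,j}\,e^{-\eta L_{i,j}},\qquad r_i,c_j>0. \tag{4}$$

This is Equation (4) of Helmbold and Warmuth (2009), and their analysis starts from it as well. The update is well defined by the theorem of Sinkhorn and Knopp (1967): if a non-negative matrix $A$ has the zero pattern of some doubly stochastic matrix, then alternately normalizing its rows and columns converges to a doubly stochastic matrix with entries $r_ic_jA_{i,j}$, where all $r_i,c_j>0$. Our proof applies to any doubly stochastic $\widetilde W$ of the form (4), however it was found.

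## 4. Bounds for PermELearn

We first bound the progress made in one trial and then sum over the trials.

### 4.1 Direct Analysis

**Lemma 1** *Let $\eta>0$ and $L\in[0,1]^{n\times n}$. Let $U$, $W$ and $\widetilde W$ be doubly stochastic matrices such that (4) holds and $\Delta(U,W)$ is finite. Then $\Delta(U,\widetilde W)$ is finite and*

$$\Delta(U,W)-\Delta(U,\widetilde W)+\eta\,U\bullet L\ \ge\ (1-e^{-\eta})\,W\bullet L.$$

**Proof** By (4), $W$ and $\widetilde W$ have the same zeros, which gives finiteness. Now

$$
\begin{aligned}
\Delta(U,W)-\Delta(U,\widetilde W)+\eta\,U\bullet L
&=\sum_{i,j}U_{i,j}\ln(r_ic_j) &&\text{by (4)}\\
&=\sum_{i,j}\widetilde W_{i,j}\ln(r_ic_j) &&\text{as both equal }\textstyle\sum_i\ln r_i+\sum_j\ln c_j\\
&\ge\sum_{i,j}\Big(\widetilde W_{i,j}-\frac{\widetilde W_{i,j}}{r_ic_j}\Big) &&\text{by (2)}\\
&=\sum_{i,j}W_{i,j}\big(1-e^{-\eta L_{i,j}}\big) &&\text{by (4), as }\widetilde W\text{ and }W\text{ both total }n\\
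&\ge(1-e^{-\eta})\,W\bullet L &&\text{by (3).}\qquad\blacksquare
\end{aligned}
$$

For a sequence of trials, write $W^0$ for the initial weight matrix, $L^t$ for the loss matrix of trial $t$, and $W^t$ for the weight matrix after that trial.

**Theorem 2** (Helmbold and Warmuth, 2009, Theorem 4) *Let $\eta>0$, let $U$ and $W^0$ be doubly stochastic with $\Delta(U,W^0)$ finite, and let $L^1,\dots,L^T\in[0,1]^{n\times n}$. Then the total expected loss of PermELearn satisfies*

$$\sum_{t=1}^T W^{t-1}\bullet L^t\ \le\ \frac{\Delta(U,W^0)-\Delta(U,W^T)+\eta\sum_{t=1}^T U\bullet L^t}{1-e^{-\eta}}.$$

**Proof** Sum Lemma 1 over the trials, so that the relative entropies telescope, and divide by $1-e^{-\eta}$. ∎

The finiteness condition is implicit in the original statement, whose numerator would otherwise contain $\infty-\infty$. It holds for all $U$ when $W^0$ has positive entries.

The usual consequences follow. If $W^0$ is uniform and $U$ is the best permutation, then $\Delta(U,W^0)=n\ln n$ and $\Delta(U,W^T)\ge0$, which gives (1). For the tuning of Freund and Schapire (1997), put $e^\eta=1+a$. Then

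$$\frac1{1-e^{-\eta}}=1+\frac1a\qquad\text{and}\qquad\frac{\eta}{1-e^{-\eta}}\le\frac{\sinh\eta}{1-e^{-\eta}}=1+\frac a2.$$

If $n\ge2$ and a positive $\mathcal L_{\rm est}\ge\mathcal L_{\rm best}$ is known, then choosing $a=\sqrt{2n\ln n/\mathcal L_{\rm est}}$ bounds (1) by

$$\mathcal L_{\rm best}+\sqrt{2\mathcal L_{\rm est}\,n\ln n}+n\ln n.$$

### 4.2 Comparison with Earlier Proofs

We know of three other routes from the update (4) to Theorem 2. Like ours, each uses (3) and a telescoping sum. The table lists what else each one needs, where $W'$ is the matrix with entries $W_{i,j}e^{-\eta L_{i,j}}$.

| Proof | First establishes that | Then uses |
|---|---|---|
| Projection (Helmbold and Warmuth, 2009, Section 5.2) | $\widetilde W$ is the relative entropy projection of $W'$ | a progress lemma for un-normalized matrices, the Generalized Pythagorean Theorem, and non-negativity of the divergence |
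| Potential (Helmbold and Warmuth, 2009, Appendix B) | $W^t$ minimizes a regularized cumulative loss | the dual function, the absence of a duality gap, and a suboptimal choice of dual variables |
| One-step mirror descent (Beck and Teboulle, 2003; Orabona, 2019), specialized to this problem | $\widetilde W$ minimizes $\Delta(A,W)+\eta\,A\bullet L$ over doubly stochastic $A$ | the first-order optimality condition, the three-point identity, and a maximization of the remainder term |
| Section 4.1 | (nothing) | the row and column sums, and (2) |

Inequality (2) is not a new cost, since it is what makes the divergence non-negative in the projection proof. In fact the two proofs discard the same quantity: the slack in the third line of our calculation is the un-normalized relative entropy between $\widetilde W$ and $W'$. This is why the constants agree.

The saving is in how that point is reached. The earlier proofs pass from the product form (4) to a minimization problem, and then use convex analysis to extract a relation between $U$ and $\widetilde W$ from minimality. The only relation needed is the second line of our calculation, and it can be read off the product form. Both passages can therefore be left out.

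### 4.3 Hedge as a Special Case

Theorem 2 contains the loss bound for the Hedge algorithm (Freund and Schapire, 1997), so that bound is a natural benchmark for simplicity. To see the containment we use the embedding from Section 7 of Helmbold and Warmuth (2009). Let $\Pi^1,\dots,\Pi^n$ be the cyclic shifts. For probability vectors $w,u$ and a loss vector $\ell\in[0,1]^n$, put

$$W=\sum_k w_k\Pi^k,\qquad U=\sum_k u_k\Pi^k,\qquad L=\sum_k\ell_k\Pi^k.$$

Every row and column of $W'$ sums to $Z=\sum_k w_ke^{-\eta\ell_k}$. Thus (4) holds with $r_i=1/Z$ and $c_j=1$, and it becomes Hedge's update $\widetilde w_k=w_ke^{-\eta\ell_k}/Z$. Each term of Theorem 2 is then $n$ times the corresponding term for Hedge.

The standard proof for Hedge, which goes back to Littlestone and Warmuth (1994), is $-\ln Z\ge1-Z\ge(1-e^{-\eta})\,w\cdot\ell$. This is one use of (2) and one use of (3). Our proof for permutations uses the same two inequalities and adds one equality, the exchange of $U$ for $\widetilde W$.

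### 4.4 A Sharper Bound

A small change to the calculation strengthens the conclusion and allows unbounded losses. Let $s^t_i=\sum_jW^{t-1}_{i,j}e^{-\eta L^t_{i,j}}$ be the normalizer that Hedge would use for row $i$ in trial $t$.

**Theorem 3** *For $\eta$, $U$ and $W^0$ as in Theorem 2 and arbitrary real loss matrices,*

$$-\sum_{t=1}^T\sum_{i=1}^n\ln s^t_i\ \le\ \Delta(U,W^0)-\Delta(U,W^T)+\eta\sum_{t=1}^TU\bullet L^t.$$

**Proof** Fix a trial and drop the index $t$. The first two lines of the calculation in Lemma 1 hold for any real $L$. Adding $\sum_i\ln s_i$ and applying (2) at $x=s_ir_ic_j$ gives

$$
\begin{aligned}
\Delta(U,W)-\Delta(U,\widetilde W)+\eta\,U\bullet L+\sum_i\ln s_i
&=\sum_{i,j}\widetilde W_{i,j}\ln(s_ir_ic_j)\\
&\ge\sum_{i,j}\Big(\widetilde W_{i,j}-\frac{W_{i,j}e^{-\eta L_{i,j}}}{s_i}\Big)=n-n=0.
\end{aligned}
$$

Now sum over the trials. ∎

The underlying fact $\prod_i s_ir_ic_i\ge1$ is also classical (London, 1971; see Bochi et al., 2016, Remark 2.12). For losses in $[0,1]$, Theorem 3 implies Theorem 2 by (2) and (3). It holds with equality on all the instances of Section 4.3, since there $s_ir_ic_j=1$.

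## 5. Conclusions

We proved the main loss bound for PermELearn from two properties of its update: the normalizer of each entry is a row factor times a column factor, and the new matrix has the same row and column sums as the comparator. The missing closed form does no harm, because the unknown factors cancel.

Projection methods remain useful beyond this theorem. They accommodate arbitrary convex side constraints, for which the update need not have the form (4). For PermELearn itself, the analysis needs only one line more than the analysis of Hedge.

## References

J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *Advances in Neural Information Processing Systems 30*, 2017. arXiv:1705.09634.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1):31–45, 2014.

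M. Ballu and Q. Berthet. Mirror Sinkhorn: Fast online optimization on transport polytopes. In *Proceedings of the 40th International Conference on Machine Learning*, 2023. arXiv:2211.10420.

A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

J. Bochi, G. Iommi, and M. Ponce. The scaling mean and a law of large permanents. *Advances in Mathematics*, 292:374–409, 2016. Numbering as in arXiv:1502.02997.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

D. P. Helmbold and M. K. Warmuth. Learning permutations with exponential weights. *Journal of Machine Learning Research*, 10:1705–1736, 2009.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

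W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *Proceedings of the 23rd Annual Conference on Learning Theory*, 2010.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

D. London. On matrices with a doubly stochastic pattern. *Journal of Mathematical Analysis and Applications*, 34:648–652, 1971.

A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik*, 12:83–90, 1968.

F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213, 2019, with later revisions.

R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics*, 21(2):343–348, 1967.
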